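\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\renewcommand{\S}{\mathcal{S}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\given}{\,|\,}
\newcommand{\parents}{\mathrm{Pa}}

\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem 1}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}[section]

\title{Trimmed Counts: An Elementary Sample Complexity Proof\\ for Locally Factored Dynamics Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dynamics model that respects the local factorization of its environment can be accurate at states and actions that never occur in its training data. Pitis, Creager, Mandlekar and Garg made this precise with a sample complexity theorem for the count-based model. Their proof imports a concentration inequality for empirical distributions and a lemma that adds up the errors of the factors. We give a proof that needs neither. Subtract a fixed number from every count. The model loses little mass, and counting tuples of samples shows that what remains is unlikely to exceed the true dynamics by more than a small fraction at any transition. The learned and true dynamics therefore share nearly all of their mass. This proves the full theorem with an explicit constant, and the only tail bound it uses is Markov's inequality. When different factors are trained on independent samples, the same argument saves a factor equal to the number of factors.
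\end{abstract}

\section{Introduction}

Model-based reinforcement learning (RL) relies on predicting what an action will do. In an environment with many objects, however, a dataset can cover only a small fraction of the possible states, so most predictions concern configurations the agent has not seen.

Factorization makes such predictions possible. If each of $k$ parts of the next state depends on a few current variables, the agent can estimate the parts separately and multiply. Pitis et al.~\cite{pitis2022} build their data augmentation method, \textsc{MoCoDA}, on a version of this fact in which the factorization varies across the state-action space. Their Theorem~1 says that, for parts taking $d$ values each, $O(k^2d\log(|\S||\A|/\delta)/\epsilon^2)$ samples per parent configuration give $\ell_1$ error at most $\epsilon$ everywhere, with probability at least $1-\delta$.

The usual proofs first show that each factor is accurate and then show that the errors add. In this paper we never estimate the error of a factor. We instead exhibit a measure of mass close to one that lies below both the learned and the true transition distribution. Pointwise comparison suits products, because ratios multiply. The obstacle is rare outcomes: a value of probability $10^{-6}$ that appears once in $1000$ samples is overestimated a thousandfold. \textit{Trimming}, or subtracting a fixed number from every count, erases such accidents and barely affects a value seen $500$ times. It also makes the analysis easy, since a power of a trimmed count is bounded by a number of tuples of samples.

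We contribute the following:
\begin{enumerate}[label=\Alph*.,leftmargin=0.7cm]
\item A self-contained proof of Theorem~1 of \cite{pitis2022}, with constant $48$. It uses no concentration inequality beyond Markov's, no moment generating function, and no subadditivity lemma.
\item From the same proof, the bound with $k$ in place of $k^2$ for independent samples. A small variation recovers a theorem of Guo et al.~\cite{guo2021} on learning product distributions. These rates are known, and our contribution is the argument.
\end{enumerate}

\section{Preliminaries}

\subsection{Background}\label{sec:background}

Consider a Markov Decision Process with finite state space $\S$, finite action space $\A$, and next-state distributions $P(s,a)$. Rewards play no role here.

\textbf{Locally Factored Dynamics.}\ \ Following \cite{pitis2022}, $\S\times\A$ is partitioned into $m$ known subspaces. Within a subspace $\L$, the next state is specified by a tuple $y=(y_1,\dots,y_k)$ of ``children'', and
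\[
P(y\given s,a)=\prod_{i=1}^k P_i^\L(y_i\given x_i).
\]
Here $x_i$ is the configuration in $(s,a)$ of the known ``parents'' $\parents_i$ of the $i$-th ``causal mechanism'' $P_i^\L$. Parent sets may overlap and may change with $\L$.

\textbf{The Count-Based Model.}\ \ For each subspace $\L$, mechanism $i$ and parent configuration $x$, we are given a batch of $n$ i.i.d.\ samples from $P_i^\L(\cdot\given x)$. The model $P_\theta$ replaces each factor above by the empirical distribution of its batch.

Different batches may depend on each other in any way. We speak of the \textit{independent case} when, for each $(s,a)$, the $k$ batches used at $(s,a)$ are mutually independent. This holds, for example, if the data are independent transitions from state-action pairs fixed in advance, since the children in a transition are independent given $(s,a)$.

\subsection{Related Work}

\textbf{Learning Factored Models.}\ \ The proof in \cite{pitis2022} combines an $\ell_2$ deviation inequality for empirical distributions \cite[Proposition A.8]{agarwal2019} with subadditivity of the $\ell_1$ distance over products \cite[Corollary 1]{strehl2007}. The simplest earlier proof we know replaces the first ingredient by Hoeffding's inequality and a union bound over subsets or sign vectors \cite{weissman2003,canonne2020}. Wu et al.~\cite[Appendix D.1]{wu2026} recently took this route for product transition kernels. Guo et al.~\cite[Theorem 1]{guo2021} use the Hellinger distance and a vector Bernstein inequality to show that $O(kd\log(1/\delta)/\epsilon^2)$ samples suffice for one product distribution. The rate in our independent case follows from their theorem by a union bound.

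\textbf{Trimming and Counting.}\ \ Our ingredients all have precedents. The closest in spirit is the dominated empirical distribution of Guo, Huang and Zhang~\cite{guo2019}, who shade an empirical distribution until the true one stochastically dominates it, in order to learn auctions. We need domination of each individual probability, and we give up normalization to get it. Subtracting a constant from counts is known in language modeling as absolute discounting \cite{ney1994}. Here it serves only the analysis, and the estimator is unchanged. Applying Markov's inequality to a count of tuples of successes is a standard approach to upper tails \cite{schmidt1995}, and it underlies the deletion method \cite{janson2004}. Bounding a distance through shared mass is the basic idea of coupling \cite{lindvall1992}. We have not seen these ingredients combined as they are below.

\section{Generalization from Trimmed Counts}

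\subsection{Sample Complexity of the Count-Based Model}

In this subsection we state the theorem, outline its proof, and convert it to a bound on the total number of transitions.

\textbf{Notation.}\ \ Each child takes $d$ values ($d$ is written $|c_i|$ in \cite{pitis2022}). Of the size conventions in \cite{pitis2022}, the theorem needs only $d^k\le|\S|$. Throughout, $\epsilon>0$, $0<\delta<1$, logarithms are natural, and $u_+=\max(u,0)$.

\begin{theorem}\label{thm:main}
Let each local causal mechanism be estimated from $n$ samples at each parent configuration. If
\[
n\ \ge\ \frac{48\,k^2d\,\log(|\S||\A|/\delta)}{\epsilon^2},
\]
then $\max_{(s,a)}\Vert P(s,a)-P_\theta(s,a)\Vert_1\le\epsilon$ with probability at least $1-\delta$. In the independent case, $k^2$ may be replaced by $k$.
\end{theorem}

\begin{proof}[Sketch of Proof]
Form $Q$ from $P_\theta$ by subtracting $r$ from every count, stopping at zero. Then $Q\le P_\theta$, and at most $kdr/n$ of the mass is lost. Counting $r$-tuples of samples shows that a high moment of $Q/P$ is at most one, so with high probability $(1-\epsilon/4)Q\le P$ everywhere. Thus $(1-\epsilon/4)Q$ lies below both distributions. Appendix~\ref{app:proof} gives the complete proof.
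\end{proof}

For the total count $N$ we adopt the conventions of \cite{pitis2022}. There $d=(|\S|/m)^{1/k}$, each mechanism has $|\parents_i|=v(|\S||\A|/m)^{1/k}$ parent configurations for an overlap factor $v$, and visits are spread evenly over subspaces and configurations. A transition supplies one sample to every mechanism of its subspace, so $N=nm|\parents_i|$. Substitution recovers their corollary:

\begin{corollary}
Under these conventions, the conclusion of Theorem~\ref{thm:main} holds when
\[
N\ \ge\ \frac{48\,v\,mk^2\,(|\S|^2|\A|/m^2)^{1/k}\log(|\S||\A|/\delta)}{\epsilon^2}.
\]
In the independent case, $k^2$ may again be replaced by $k$.
\end{corollary}

\begin{remark}\label{rem:single}
In the independent case, for one fixed $(s,a)$ and $\delta\le1/2$, the condition $n\ge108\,kd\log(1/\delta)/\epsilon^2$ gives $\ell_1$ error at most $\epsilon$ with probability at least $1-\delta$. Up to the constant, this is the theorem of Guo et al.~\cite{guo2021}. We derive it at the end of Appendix~\ref{app:proof}.
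\end{remark}

\subsection{Comparison with Earlier Proofs}

Earlier proofs of Theorem~\ref{thm:main} are short once their lemmas are granted, so a fair comparison has to count the lemmas. Table~\ref{tab:compare} lists what each argument rests on, apart from the final union bound that all of them take.

\begin{table}[h]
\centering\small
\caption{\textbf{Ingredients of each proof.}}\label{tab:compare}
\vspace{4pt}
\begin{tabular}{p{2.7cm}p{5.6cm}p{5.6cm}}
\toprule
Proof & Controlling the samples & Passing to the product\\
\midrule
Pitis et al.~\cite{pitis2022} & $\ell_2$ concentration of the empirical distribution; Cauchy--Schwarz & $\ell_1$ subadditivity lemma\\[3pt]
Sign vectors \cite{weissman2003,wu2026} & Hoeffding's inequality; $\ell_1$ duality; union bound over $2^d$ vectors & $\ell_1$ subadditivity lemma\\[3pt]
Guo et al.~\cite{guo2021} & Vector Bernstein inequality; smoothed $\chi^2$ bound & Hellinger product formula; comparison of Hellinger and $\ell_1$\\[3pt]
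Trimmed counts & Counting tuples; Markov's inequality & Multiplying masses and ratios\\
\bottomrule
\end{tabular}
\end{table}

The inequalities in the first three rows are themselves proved by estimating exponential moments. Here their place is taken by the three-sentence proof of Lemma~\ref{lem:count}. We look at one outcome at a time and only at overestimates, because conservation of mass takes care of underestimates. The product needs no telescoping or auxiliary distance. It is handled by $(1-u)^k\ge1-ku$ and, for dependent batches, the inequality of arithmetic and geometric means.

The sign vector proof keeps one advantage. It gives the sum $d+\log(|\S||\A|/\delta)$ where the theorem of \cite{pitis2022}, and hence Theorem~\ref{thm:main}, has the product.

\section{Conclusion}

We proved the sample complexity theorem for locally factored models by finding mass that the learned and true dynamics have in common. Trimming the counts supplies this mass and reduces the probabilistic work to counting tuples. Like the original, the result concerns tabular models with known structure. Two natural questions are (1) whether trimming can also give an additive dependence on $d$ and the logarithm, and (2) whether the trimmed model, which can be computed from the data, is useful as a pessimistic model in offline RL.

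{\small
\begin{thebibliography}{99}

\bibitem{agarwal2019} A.~Agarwal, N.~Jiang, S.~M. Kakade, and W.~Sun. \emph{Reinforcement Learning: Theory and Algorithms}. Monograph draft, 2019. Numbering as cited in \cite{pitis2022}.

\bibitem{canonne2020} C.~L. Canonne. A short note on learning discrete distributions. arXiv:2002.11457, 2020.

\bibitem{guo2021} C.~Guo, Z.~Huang, Z.~G. Tang, and X.~Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. In \emph{COLT}, 2021. arXiv:1911.11936.

\bibitem{guo2019} C.~Guo, Z.~Huang, and X.~Zhang. Settling the sample complexity of single-parameter revenue maximization. In \emph{STOC}, 2019. arXiv:1904.04962.

\bibitem{janson2004} S.~Janson and A.~Ruci\'nski. The deletion method for upper tail estimates. \emph{Combinatorica}, 24(4), 2004.

\bibitem{lindvall1992} T.~Lindvall. \emph{Lectures on the Coupling Method}. Wiley, 1992.

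\bibitem{ney1994} H.~Ney, U.~Essen, and R.~Kneser. On structuring probabilistic dependences in stochastic language modelling. \emph{Computer Speech and Language}, 8(1), 1994.

\bibitem{pitis2022} S.~Pitis, E.~Creager, A.~Mandlekar, and A.~Garg. MoCoDA: Model-based counterfactual data augmentation. In \emph{NeurIPS}, 2022. arXiv:2210.11287.

\bibitem{schmidt1995} J.~P. Schmidt, A.~Siegel, and A.~Srinivasan. Chernoff--Hoeffding bounds for applications with limited independence. \emph{SIAM Journal on Discrete Mathematics}, 8(2), 1995.

\bibitem{strehl2007} A.~L. Strehl. Model-based reinforcement learning in factored-state MDPs. In \emph{IEEE ADPRL}, 2007.

\bibitem{weissman2003} T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u, and M.~J. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, Hewlett-Packard Labs, 2003.

\bibitem{wu2026} T.~Wu, M.~Zurek, W.~Wang, and Q.~Xie. Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095, 2026.

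\end{thebibliography}
}

\newpage
\appendix

\section{Proof of Theorem 1}\label{app:proof}

The model is the count-based one of Section~\ref{sec:background}. We need one counting fact.

\begin{lemma}\label{lem:count}
Let $X$ count the successes in $n$ independent trials with success probability $p$. For every integer $r\ge1$, we have $\E\,(X-r)_+^r\le(np)^r$.
\end{lemma}

\begin{proof}
There are at most $n^r$ ordered $r$-tuples of distinct trials. Each consists entirely of successes with probability $p^r$. The number that do is $X(X-1)\cdots(X-r+1)\ge(X-r)_+^r$.
\end{proof}

\begin{restated}
If $n\ge48\,k^2d\log(|\S||\A|/\delta)/\epsilon^2$, then $\max_{(s,a)}\Vert P(s,a)-P_\theta(s,a)\Vert_1\le\epsilon$ with probability at least $1-\delta$. In the independent case, $k^2$ may be replaced by $k$.
\end{restated}

\begin{proof}
Assume $\epsilon<2$ and $|\S|\ge2$, since otherwise the conclusion always holds. Put
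\[
\eta=\epsilon/4,\qquad \Lambda=\log(|\S||\A|/\delta),\qquad t=\lceil2\Lambda/\eta\rceil,
\]
and let $r=kt$, or $r=t$ in the independent case. As $\Lambda\ge\log2>\eta$, we have $t\le3\Lambda/\eta$. In either case the hypothesis on $n$ therefore gives $kdr/n\le\eta$.

\textbf{Step 1: Trimming loses little mass.}\ \ Fix $(s,a)$ and drop it from the notation. Let $p_i(j)$ be the true probability that child $i$ equals $j$, and let $n_i(j)$ count the occurrences of $j$ in the corresponding batch. The true, learned and trimmed models are
\[
P(y)=\prod_i p_i(y_i),\qquad P_\theta(y)=\prod_i\frac{n_i(y_i)}{n},\qquad Q(y)=\prod_i\frac{(n_i(y_i)-r)_+}{n}.
\]
Clearly $Q\le P_\theta$. Each batch loses at most $dr$ of its $n$ samples, so
\begin{equation}\label{eq:mass}
\sum_yQ(y)\ \ge\ (1-dr/n)^k\ \ge\ 1-kdr/n\ \ge\ 1-\eta.
\end{equation}

\textbf{Step 2: The trimmed model rarely overshoots.}\ \ Fix $y$ with $P(y)>0$. By Lemma~\ref{lem:count}, each of the $k$ variables
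\[
Z_i=\left(\frac{(n_i(y_i)-r)_+}{n\,p_i(y_i)}\right)^{r}
\]
has expectation at most one. When $r=kt$, the quantity $(Q(y)/P(y))^t$ is their geometric mean, which is at most their arithmetic mean. In the independent case it is their product, and the expectation factors. Either way,
\begin{equation}\label{eq:moment}
\E\,\big(Q(y)/P(y)\big)^t\le1.
\end{equation}
By Markov's inequality,
\[
\Pr\big[(1-\eta)Q(y)>P(y)\big]\ \le\ (1-\eta)^t\ \le\ e^{-2\Lambda}\ \le\ \frac{\delta}{|\S|^2|\A|}.
\]
This also holds if $P(y)=0$, because then $Q(y)=0$ almost surely. There are at most $|\S|^2|\A|$ triples $(s,a,y)$, so with probability at least $1-\delta$ we have $(1-\eta)Q\le P$ at all of them.

\textbf{Step 3: The two models share their mass.}\ \ On this event, at every $(s,a)$, the measure $R=(1-\eta)Q$ lies below both $P$ and $P_\theta$. By \eqref{eq:mass} its mass is at least $1-2\eta$. Hence
\[
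\Vert P-P_\theta\Vert_1\ \le\ \Vert P-R\Vert_1+\Vert P_\theta-R\Vert_1\ =\ 2\Big(1-\sum_yR(y)\Big)\ \le\ 4\eta\ =\ \epsilon.\qedhere
\]
\end{proof}

The following variation is not needed for Theorem~\ref{thm:main}. It replaces the union bound over $y$ by an average.

\begin{proof}[Proof of Remark~\ref{rem:single}]
Suppose first that $\epsilon<2$ and $n\ge48\,kd\log(1/\delta)/\epsilon^2$. Use the construction above with $\Lambda=\log(1/\delta)\ge\log2$ and $r=t$, so that \eqref{eq:mass} and \eqref{eq:moment} hold as before. Bernoulli's inequality gives $(u-1)_+\le u^t/t$ for $u\ge0$. Taking $u=R(y)/P(y)$, and using $t\ge1/\eta$,
\[
\E\sum_y\big(R(y)-P(y)\big)_+\ \le\ \frac1t\sum_{y:\,P(y)>0}P(y)\,\E\big(R(y)/P(y)\big)^t\ \le\ \frac{(1-\eta)^t}{t}\ \le\ \delta\eta.
\]
By Markov's inequality, the sum on the left is at most $\eta$ with probability at least $1-\delta$. Then $\min(R,P)$ lies below both $P$ and $P_\theta$ and has mass at least $1-3\eta$. As in Step~3, the error is at most $6\eta=3\epsilon/2$. Replacing $\epsilon$ by $2\epsilon/3$ turns $48$ into $108$.
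\end{proof}

\end{document}
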